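# The Number of Polymatroid Greedoids, and the Price of Optimism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polymatroid greedoids lie between matroids and general greedoids. We ask which of the two they resemble in number. Fix an alphabet of $n$ letters and let $W=\binom{n}{\lfloor n/2\rfloor}$. First, we prove that there are at most $2^{(2+o(1))W/n}$ *optimistic local poset greedoids*, a class containing every greedoid with an integral or aligned polymatroid representation. This extends the bound of Bansal, Pendavingh and van der Pol for matroids with no loss in the constant, and the exponent is correct within a factor $2+o(1)$. Then, we show that without optimism the count is $2^{(1/2+o(1))W}$. The same estimate holds for greedoids with an arbitrary real polymatroid representation. Finally, we show that the number of all greedoids is $2^{(1+o(1))W}$. Our main tools are a *Tightness Lemma* for flat supports and a container lemma for families of nearly disjoint sets.

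## 1 Introduction

An axiom is worth what it forbids, and counting is one way to learn how much that is. For matroids the answer is nearly known. Let $W=\binom{n}{\lfloor n/2\rfloor}$, and take logarithms in base two. The number $m_n$ of matroids on $n$ labelled elements satisfies
$$W/n\le \log m_n\le (2+o(1))\,W/n,$$
by [Knu74, GS80] and [BPP15] respectively. *Greedoids* keep the exchange axiom of matroids and discard closure under subsets. The *polymatroid greedoids* of Korte and Lovász [KL85] recover some structure by asking that an integral polymatroid encode feasibility. Streit and Garg [SG24] enlarge this class by allowing real representations that are *aligned*. They show that such greedoids have the *local poset property* and a property they call *optimism*, and they describe the class as a middle ground between matroids and greedoids. We ask where in that middle it lies: how many polymatroid greedoids are there, and which axioms account for the answer?

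First, we show that the upper bound for matroids holds for polymatroid greedoids. The proof uses only the two combinatorial properties just mentioned.

**Main Result 1.** *The number $p_n$ of optimistic local poset greedoids over a fixed alphabet of $n$ letters satisfies*
$$W/n\le \log p_n\le (2+o(1))\,W/n .$$
*The same bounds hold for the greedoids with an aligned representation, and for those with an integral representation.*

The lower bound is the one for matroids, and we do not close the factor of two. The upper bound does not hold merely because most polymatroid greedoids are matroids, for Appendix B shows that almost none are. Two features of matroids are lost. A matroid is determined by its feasible sets of a single size, and each of its non-loop letters is available from the start. In a polymatroid greedoid, each letter has its own rule for becoming available, and these rules can act at many different ranks. We show that the rules and the dependencies among letters all compete for the boundary of a single upward closed family.

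Our second result measures the effect of optimism, and so of alignment.

**Main Result 2.** *The number of local poset greedoids over a fixed alphabet of $n$ letters is $2^{(1/2+o(1))W}$. The same estimate holds for the greedoids with a real polymatroid representation that need not be aligned.*

Hence only a fraction $2^{-(1/2+o(1))W}$ of the greedoids with a representation have an aligned one. Finally, we remove all assumptions.

**Main Result 3.** *The number of greedoids over a fixed alphabet of $n$ letters is $2^{(1+o(1))W}$. The same estimate holds for every class of greedoids containing the antimatroids.*

Here too the substance is the upper bound. By Kleitman's theorem [Kle69], it says that exchange alone permits as many set families as closure under subsets alone, up to a factor $1+o(1)$ in the exponent.

| Class | Logarithm of its size |
|---|---|
| All greedoids; interval; optimistic; strong-exchange | $(1+o(1))W$ |
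| Local poset; having some real representation | $(\tfrac12+o(1))W$ |
| Optimistic local poset; strong-exchange local poset; having an aligned or an integral representation | between $W/n$ and $(2+o(1))W/n$ |

*Table 1: Classes from the taxonomy in [SG24, Figure 1]. Neither optimism nor the local poset property changes the order of the exponent by itself. Together they reduce it by a factor of order $n$. The last row uses that strong-exchange greedoids are optimistic [SG24, Proposition A.1].*

### 1.1 Organization

Sections 2 and 3 cover earlier work and background. Section 4 develops our tools: sketches, the Tightness Lemma, and the Packing Lemma. Section 5 proves Main Result 1, and Section 6 proves Main Results 2 and 3. The constructions are collected in the appendices.

## 2 Related Work

The closest work is that of Bansal, Pendavingh and van der Pol [BPP15], who improved Piff's upper bound on $m_n$ [Pif73]. They encode the non-bases of a matroid by running the procedure of Kleitman and Winston [KW82] on a Johnson graph. Pendavingh and van der Pol [PP15] later showed that sparse paving matroids account for $\log m_n$ asymptotically. We borrow the general plan of recording a few flats and applying a container argument to what remains. Our Packing Lemma is a version of the Kleitman–Winston procedure that tolerates small overlaps.

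To handle many ranks at once we count maximal chains, following Lubell [Lub66]. Corollary 4.8 is a robust form of Kleitman's count of antichains [Kle69], for which a container proof appears in [BTW16]. Gunby, He, Narayanan and Spiro [GHNS23] proved that an antichain which is also a code of distance three has $O(W/n)$ members. Their theorem suggested that the scale $W/n$ could survive across ranks, although we do not use it.

Loopless *strong* polymatroid greedoids are described by a matroid and a poset [SG26], so for that subclass our upper bound already follows from [BPP15]. An integral polymatroid greedoid is described by a matroid and an antimatroid [KL85, KL88]. This gives no comparable bound, since there are $2^{\Omega(W)}$ antimatroids by Echenique's count of the equivalent path-independent choice rules [Ech07]. An interval greedoid is the intersection of a union-closed family and a subset-closed family, so [Ale89] and [Kle69] bound the number of interval greedoids by $2^{(2+o(1))W}$. We know of no better earlier bound for polymatroid or local poset greedoids, and no earlier bound of the form $2^{O(W)}$ for all greedoids.

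## 3 Preliminaries

We refer to [KLS91] for greedoids and mostly follow the notation of [SG24]. The alphabet $\Sigma$ has $n$ letters, and $X+y$ and $X-y$ denote the addition and removal of one letter.

### 3.1 Asymptotics and Chains

Throughout, $n$ is large, estimates are uniform over all greedoids, and $\tilde O$ hides powers of $\log n$. Recall that $W=\Theta(2^n/\sqrt n)$. Put
$$d=\lceil\log^3 n\rceil,\qquad w=\sqrt n\log n .$$
A set is *central* if its size is within $w$ of $n/2$. By standard binomial estimates, only $2^n n^{-\omega(1)}$ sets are not central, and $\binom nk\ge 2^{n-O(\log^2 n)}$ whenever $|k-n/2|\le 2w$.

Data attached to a greedoid *costs $b$ bits* if it takes at most $2^b$ values as the greedoid varies. An $M$-set has at most $(eM/q)^q$ subsets of size at most $q$, for $1\le q\le M$. So, for fixed $c>0$,
$$\text{a list of }\tilde O(2^n/n^c)\text{ subsets of }\Sigma\text{ costs }\tilde O(2^n/n^c)\text{ bits.}\tag{1}$$

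A *chain* is a sequence $\varnothing=X_0\subset\dots\subset X_n=\Sigma$ with $|X_k|=k$. A *step* is a pair $(X,X+y)$ with $y\notin X$. A uniformly random chain passes through a given $k$-set with probability $1/\binom nk$. It uses a given step into a $k$-set with probability $1/(k\binom nk)$. Since $k\binom nk\le\lceil n/2\rceil W$, and a chain enters an upward closed family at most once, we have the familiar bound (see [ONe71])
$$\text{at most }\lceil n/2\rceil W\text{ steps enter an upward closed family.}\tag{2}$$

### 3.2 Greedoids

We identify a greedoid with the supports of its feasible words. Thus a *greedoid* is a family of *feasible* subsets of $\Sigma$, containing $\varnothing$, with the following exchange property: if $A,B$ are feasible and $|A|<|B|$, then $A+x$ is feasible for some $x\in B\setminus A$. The feasible words are the simple words all of whose prefixes have feasible support. A *loop* is a letter in no feasible set.

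A *basis* of $X\subseteq \Sigma$ is a maximal feasible subset, and all bases of $X$ have the same size. If $e\in X$ and $X-e$ is feasible, we call $e$ an *end* of $X$ and $X-e$ a *parent* of $X$. Here $X$ need not be feasible. By exchange, a feasible set can be grown to any feasible superset one letter at a time. Hence
$$\text{if }A\subsetneq G\text{ are feasible, then }G\setminus A\text{ contains an end of }G.\tag{3}$$

For feasible $A$, the *continuations* form the set $\Gamma(A)=\{x\notin A\mid A+x\text{ is feasible}\}$. Put $\sigma(A)=\Sigma\setminus\Gamma(A)$. Then $A$ is a basis of $X$ exactly when $A\subseteq X\subseteq\sigma(A)$. It follows that every basis $B$ of $\sigma(A)$ has $\sigma(B)=\sigma(A)$. The collection $[A]$ of these bases is a *flat*, and all bases of any one set lie in the same flat. For interval greedoids these are the flats of [SG24].

The *flat support* $\kappa(A)$ is the union of the feasible subsets of $\sigma(A)$. The letters of $N(A)=\sigma(A)\setminus\kappa(A)$ are *locked* at $A$. These sets depend only on $F=[A]$, so we also write $\sigma(F)$, $\kappa(F)$ and $N(F)$. The *rank* of $F$ is $r(F)=|A|$.

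A *partial alphabet* is a union of feasible sets. In particular, any set with two ends is one. A *circuit* is a minimal infeasible partial alphabet. A *path* is a feasible set with exactly one end.

**Definition 3.1 (Local Poset Property).** A greedoid has the *local poset property* if $A\cup B$ and $A\cap B$ are feasible whenever $A$ and $B$ are feasible subsets of a common feasible set.

**Definition 3.2 (Optimism [SG24]).** A greedoid is *optimistic* if, however $\varnothing$ is grown through feasible sets to a basis of $\Sigma$ one letter at a time, every non-loop is a continuation of one of the sets visited.

The next facts are standard, and we prove them for completeness.

**Lemma 3.3.** *The following hold in a local poset greedoid.*

1. *If $A\subseteq B$ are feasible, then $\kappa(A)\subseteq\kappa(B)$ and $B\cap\kappa(A)=A$.*
2. *If $G$ is a path with end $x$, and $A\subsetneq G-x$ is feasible, then $x\in N(A)$.*
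3. *A partial alphabet is feasible if and only if it contains no circuit.*

*Proof.* For the inclusion in 1, we may assume $B=A+y$. Suppose that a feasible $C\subseteq\sigma(A)$ is not contained in $\sigma(B)$. Grow $\varnothing$ to $C$, stopping at the first letter $c\in\Gamma(B)$. This gives feasible sets $C'$ and $C'+c$ with $C'\subseteq\sigma(A)\cap\sigma(B)$. Augment $C'$ from $A$ to a feasible set $A'$ of size $|A|$. Then $A'\in[A]$, so $A'+y$ is feasible. It lies in $\sigma(B)$, so it belongs to $[B]$, and $A'+y+c$ is feasible. By the local poset property $A'\cup(C'+c)=A'+c$ is feasible, contradicting $c\in\sigma(A)$.

Each letter of $B\setminus A$ is a continuation of a feasible superset of $A$, so the inclusion also gives $B\cap\kappa(A)=A$. In 2, we have $x\notin\Gamma(A)$ by (3), and $x\notin\kappa(A)$ by 1. For 3, a partial alphabet inside a feasible set is feasible by the local poset property, while an infeasible partial alphabet contains a minimal one. ∎

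### 3.3 Polymatroids

A *polymatroid rank function* is a monotone submodular $\rho:2^\Sigma\to\mathbb R$ with $\rho(\varnothing)=0$. It is a *representation* of a greedoid if the feasible words are exactly those $x_1\dots x_k$ with $\rho(\{x_1,\dots,x_i\})=i$ for all $i$. A set is *$\rho$-closed* if adding any new letter increases $\rho$. A representation is *aligned* if some order- and cover-preserving map $\varphi$ from flats to $\rho$-closed sets satisfies $A\subseteq\varphi[A]$ and $\rho(\varphi[A])=\rho(A)$ for all feasible $A$. We need only the following consequences.

**Theorem 3.4** ([KL85]; [SG24, Propositions 4.3 and 4.5, Theorem 4.8]). *A greedoid with a representation has the local poset property. Integral representations are aligned. A greedoid with an aligned representation is optimistic.*

## 4 Sketches, Tightness, and Packings

Each upper bound comes from describing a greedoid by data of negligible cost together with one family of sets. We then count the possibilities for that family by showing that its members occupy nearly disjoint parts of a small space.

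### 4.1 Sketches

A flat $F$ is *heavy* if $|\kappa(F)|-r(F)>d$ or $|N(F)|>d$. Otherwise it is *light*. A set is heavy or light according to the flat of its bases. Note that
$$|\sigma(A)\setminus A|\le 2d\quad\text{for every light feasible set }A.\tag{4}$$
A set is *tainted* if it arises by adding at most two letters to a feasible set with more than $d$ locked letters.

**Definition 4.1 (Sketch).** The *sketch* of a greedoid consists of its non-central feasible sets, together with the triples $(r(F),\kappa(F),\sigma(F))$ for its heavy flats $F$.

**Lemma 4.2.** *Every greedoid has at most $2^{n-d}$ heavy flats and at most $n^22^{n-d}$ tainted sets. Consequently, the sketch costs $2^nn^{-\omega(1)}$ bits.*

*Proof.* Choose one member $A$ of each heavy flat. The interval of sets between $A$ and $\sigma(A)$ has at least $2^d$ members, each with $A$ as a basis. So the intervals of different flats are disjoint, giving the first bound.

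If $A$ is feasible and $S\subseteq N(A)$, then every basis of $A\cup S$ lies in $(A\cup S)\cap\kappa(A)=A$. Therefore
$$\text{the families }\{A\cup S\mid S\subseteq N(A)\},\text{ for }A\text{ feasible, are pairwise disjoint.}\tag{5}$$
So at most $2^{n-d}$ feasible sets have more than $d$ locked letters, giving the second bound. The sketch can be written with $O(n)$ bits per heavy flat and one bit per non-central set. ∎

### 4.2 The Tightness Lemma

In this subsection the greedoid is optimistic and has the local poset property. We use optimism in the following form, which is closely related to [SG24, Proposition 4.14].

**Lemma 4.3.** *Let $A\subseteq B$ be feasible and $x\in\kappa(B)\setminus\kappa(A)$. Then $x\in\Gamma(C)$ for some feasible $C$ with $A\subseteq C\subsetneq B$.*

*Proof.* Grow $\varnothing$ through $A$ and $B$ to a basis of $\Sigma$. As $x$ is not a loop, $x\in\Gamma(C)$ for some set $C$ visited. Lemma 3.3.1 excludes $C\supseteq B$. If $C\subseteq A$, then also $x\in\Gamma(A)$, since otherwise $C+x\subseteq\sigma(A)$ would put $x$ in $\kappa(A)$. In that case we replace $C$ by $A$. ∎

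In a matroid, an independent set that meets a flat in as many elements as the rank allows contains a basis of that flat. This survives in our setting, although subsets of feasible sets need not be feasible. For integral representations it follows from the rank lemmas of [KL85] (see [SG24, Lemmas 4.6 and C.2]). Our proof needs no representation.

**Lemma 4.4 (Tightness Lemma).** *Let $A$ be feasible and $F$ a flat. Then $|A\cap\kappa(F)|\le r(F)$, and equality implies $A\cap\kappa(F)\in F$.*

*Proof.* Put $K=\kappa(F)$. Both claims are clear if $|A|\le r(F)$. Otherwise, any $B\in F$ can be augmented from $A$ to size $|A|$. By Lemma 3.3.1, no added letter lies in $K$. So $|A\setminus K|\ge|A|-r(F)$, which is the inequality. If equality holds, all of $A\setminus K$ is added, so
$$B\cup(A\setminus K)\text{ is feasible for every }B\in F.$$

Assume equality, and suppose that a basis $A_0$ of $A\cap K$ differs from $A\cap K$. Grow $A_0$ towards $A$, stopping just after the first letter $x\in K$ is added. The resulting feasible set $A_1$ satisfies $A_1\cap K=A_0+x$, and $x\notin\kappa(A_0)$ by Lemma 3.3.1.

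Extend $A_0$ to a member of $F$ and apply Lemma 4.3. This gives a feasible set $C+x\subseteq K$ with $C\supseteq A_0$. Extend $C+x$ to some $B\in F$. Both $B$ and $A_1$ lie in the feasible set $B\cup(A\setminus K)$. Hence $B\cap A_1=A_0+x$ is feasible, contradicting the maximality of $A_0$. ∎

As a consequence, circuits behave much as they do in matroids.

**Proposition 4.5.** *Let $Z$ be a circuit. Then $Z$ has at least two ends, and its bases are its parents. Moreover, if $Y\supseteq Z$ has an end, then:*

1. *Every flat $F$ with $|Y\cap\kappa(F)|>r(F)$ satisfies $|Y\cap\kappa(F)|=r(F)+1$ and $Z\subseteq\kappa(F)$.*
2. *$Z$ is the only circuit contained in $Y$.*

*Proof.* Let $B$ be a basis of $Z$ and $z\in Z\setminus B$. Since $Z$ is a partial alphabet inside $\sigma(B)$, we have $Z\subseteq\kappa(B)$. As $\kappa(\varnothing)=\varnothing$, Lemma 4.3 gives a feasible $C+z$ with $C\subseteq B$. So $B+z$ is an infeasible partial alphabet, and $Z=B+z$. Extending $C+z$ to a basis of $Z$ gives a second parent.

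Let $e$ be any end of $Z$. Augment $Z-e$ from a parent of $Y$ to a feasible subset of $Y$ of size $|Y|-1$. This subset cannot contain $Z$, so it is $Y-e$.

For 1, put $K=\kappa(F)$. The Tightness Lemma applied to $Y-e$ shows that $e\in K$, that $|Y\cap K|=r(F)+1$, and that $(Y\cap K)-e$ is feasible. Intersecting with $Z-e$ inside $Y-e$ shows that $(Z\cap K)-e$ is feasible. There are at least two choices of $e$, so $Z\cap K$ is a partial alphabet. If it were a proper subset of $Z$, it would be feasible and would lie in a parent of $Z$. But it contains every end of $Z$. Thus $Z\subseteq K$.

For 2, let $Z'\subseteq Y$ be a circuit and $F$ the flat of its bases. Then $Z'\subseteq Y\cap\kappa(F)$ and $|Z'|=r(F)+1$. By 1, $Z'=Y\cap\kappa(F)\supseteq Z$, so $Z'=Z$. ∎

### 4.3 The Packing Lemma

**Definition 4.6 (Near-Packing).** Let $(E_v)_{v\in V}$ be subsets of a finite set $\Omega$. A set $\mathcal Z\subseteq V$ is a *near-packing with loss $\ell$* if there are pairwise disjoint sets $O_v\subseteq E_v$, for $v\in\mathcal Z$, with $|E_v\setminus O_v|\le\ell$. We say that $v$ *owns* the points of $O_v$.

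**Lemma 4.7 (Packing Lemma).** *Fix $c>0$ and put $\eta=n^{-c}$. Suppose that $m>0$, $L\ge 2^n/n^2$, $|V|\le2^{n+1}$ and $|\Omega|\le mL$. Suppose also that $|E_v|\ge m$ for all $v$, and $|E_u\cap E_v|\le\eta m$ for all $u\ne v$. Then there are at most $2^{(1+o(1))L}$ near-packings with loss $\eta m$.*

*Proof.* We may assume $L\le|V|$. Put $\gamma=\eta^{1/4}$ and $s=\gamma^2m$. Let $\mathcal Z$ be a near-packing, so $|\mathcal Z|\le 2L$. Call a point *shared* if it lies in $E_v$ for at least two $v\in\mathcal Z$. At least half of these $v$ do not own it. So the numbers of shared points in the sets $E_v$, for $v\in\mathcal Z$, sum to at most $4\eta mL$. Set aside the at most $4\gamma^2L$ members with more than $s$ shared points, and let $\mathcal Z'$ be the rest.

We now run a procedure on $\mathcal Z'$. Start with $S=\varnothing$ and $C=V$, and always write $U=\bigcup_{u\in S}E_u$. While $|C|>(1+2\gamma)L$, choose $u\in C$ maximizing
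$$\delta(u)=\sum_{v\in C-u}|(E_u\cap E_v)\setminus U|,$$
breaking ties by a fixed order, and delete $u$ from $C$. If $u\in\mathcal Z'$, also add $u$ to $S$, and then delete from $C$ every $v$ with $|E_v\cap U|>s$. Throughout, $S\subseteq\mathcal Z'\subseteq S\cup C$. The final $S$ determines the whole run, and hence the final $C$.

To bound $|S|$, consider
$$\Phi=\sum_{v\in C}\bigl(2s-|E_v\cap U|\bigr).$$
Between iterations each term lies in $[s,2s]$, and $\Phi$ never increases. Suppose $u$ joins $S$. The term of a surviving $v$ falls by $|(E_u\cap E_v)\setminus U|$. A deleted $v$ removes a term of at least $s\ge|E_u\cap E_v|$. So $\Phi$ falls by at least $\delta(u)$.

At the start of an iteration put $T=\sum_{v\in C}|E_v\setminus U|\ge(1-\gamma^2)m|C|$. Apply Cauchy–Schwarz to the number of sets $E_v\setminus U$ covering each point. Since $|C|>(1+2\gamma)L$, we get
$$\sum_{u\in C}\delta(u)\ge T\Bigl(\frac T{|\Omega|}-1\Bigr)\ge T\cdot\frac{\gamma|C|}L .$$
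Thus the chosen $u$ has $\delta(u)\ge\gamma m|C|/(2L)\ge\Phi/(4\gamma L)$. Now $\Phi$ starts at $2s|V|$ and exceeds $sL$ whenever an iteration begins. Therefore
$$|S|\le1+4\gamma L\ln(2|V|/L)=O(\gamma L\log n).$$

Since $|V|/L\le 2n^2$, the members set aside and the set $S$ can be chosen in $2^{O(\gamma L\log^2n)}=2^{o(L)}$ ways. The rest of $\mathcal Z$ is a subset of the final $C$, which leaves at most $2^{(1+2\gamma)L}$ choices. ∎

**Corollary 4.8.** *Fix $0<c<1$, and let $\mathcal C$ be a set of at most $\theta\, n!$ chains, where $\theta\ge1/2$. Consider the families $\mathcal Z$ of central sets for which chains of $\mathcal C$ can be assigned to members of $\mathcal Z$ so that:*

1. *No chain is assigned twice.*
2. *Each $Z\in\mathcal Z$ receives at least a fraction $1-n^{-c}$ of all the chains through $Z$.*

*There are at most $2^{(1+o(1))\theta W}$ such families.*

*Proof.* Let $\Omega=\mathcal C\times\{1,\dots,W\}$. Let $E_Z$ consist of the pairs whose chain passes through $Z$ and whose second coordinate is at most $\binom n{|Z|}$. Then $|E_Z|\le n!$. Put $m=(1-n^{-c})n!$, and let $V$ consist of the central $Z$ with $|E_Z|\ge m$.

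Incomparable sets $Z,Z'$ have $E_Z\cap E_{Z'}=\varnothing$. If $Z'\subsetneq Z$ are central, then $|E_Z\cap E_{Z'}|\le n!/\binom{|Z|}{|Z'|}\le3\,n!/n$. Each family in question is a near-packing with loss $n^{-c}n!$. Apply the Packing Lemma with $\eta=n^{-c/2}$ and $L=\theta W n!/m$. ∎

## 5 Counting Polymatroid Greedoids

Throughout this section the greedoid is optimistic and has the local poset property. An *exception* is a central light path or a central light circuit, tagged with which of the two it is. Section 5.1 shows that the exceptions are all that the sketch omits. Section 5.2 shows that nearly all of them form a near-packing.

### 5.1 Exceptions

**Proposition 5.1.** *An optimistic local poset greedoid is determined by its sketch and its exceptions.*

*Proof.* We decide whether $Z$ is feasible by induction on $|Z|$, and may assume $Z$ is central. The ends of $Z$ and the circuits properly contained in $Z$ are already known. If $Z$ has no end, it is infeasible.

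Suppose $Z$ has exactly one end $x$. We claim that $Z$ is feasible if and only if it is a light path or lies in $\kappa(F)$ for a heavy flat $F$ of rank $|Z|$. Only the sufficiency of the second condition needs proof. Put $A=Z-x$. If $x\in\kappa(A)$, Lemma 4.3 gives a feasible subset of $Z$ containing $x$, and extending it to a basis of $Z$ gives a second parent. So $x\notin\kappa(A)$. Extend $A$ to $B\in F$. Since $|B|=|A|+1$, Lemma 4.3 gives $x\in\Gamma(A)$.

Suppose $Z$ has at least two ends. Then it is a partial alphabet, so it is infeasible exactly when it contains a circuit. By Proposition 4.5, this happens if and only if $Z$ properly contains a circuit, or is a light circuit, or lies in $\kappa(F)$ for a heavy flat $F$ of rank $|Z|-1$. ∎

For each exception $Z$, fix a basis $B$ of $Z$. Thus $B=Z$ for a path, and $B$ is a parent for a circuit. Call $y,y'\in\Gamma(B)$ *parallel* if $[B+y]=[B+y']$. For distinct letters, this says that $B+y+y'$ is infeasible. Let $Q(Z)$ be a largest parallel class. We call $Z$ *regular* if it is not tainted and $|\Gamma(B)\setminus Q(Z)|\le n^{2/3}$.

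**Lemma 5.2.** *Only $O(2^n/n^{5/3})$ exceptions are not regular.*

*Proof.* Lemma 4.2 bounds the tainted ones. Suppose $|\Gamma(B)\setminus Q(Z)|>n^{2/3}$. Then each letter of $\Gamma(B)$ is non-parallel to more than $n^{2/3}$ others. By (4), $|\Gamma(B)|\ge n/3$. So there are at least $n^{5/3}/6$ sets $Y=Z+y+y'$ with $y,y'\in\Gamma(B)$ distinct and $B+y+y'$ feasible. It suffices to show that each $Y$ arises from boundedly many exceptions.

If $Z$ is a circuit, it is the only circuit in $Y$ by Proposition 4.5. If $Z$ is a path, then $Y$ is feasible. Any two distinct paths of size $|Y|-2$ in $Y$ have a feasible intersection. By (3), neither contains the end of the other. So such paths other than $Z$ have distinct ends, all lying in $Y\setminus Z$. Hence $Y$ arises from at most three paths. ∎

### 5.2 A Near-Packing of the Regular Exceptions

Call $X$ *overfull* if $|X\cap\kappa(F)|>r(F)$ for some heavy flat $F$. The overfull sets form an upward closed family that depends only on the sketch. Let $\Omega$ be the set of steps entering this family. By (2), $|\Omega|\le\lceil n/2\rceil W$.

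To each central set $Z$ and each tag, associate a set of steps:
$$\begin{aligned}D(Z,\text{circuit})&=\{(Z+y-z,\ Z+y)\mid y\notin Z,\ z\in Z\},\\ D(Z,\text{path})&=\{(Z+y,\ Z+y+y')\mid y,y'\notin Z,\ y\ne y'\}.\end{aligned}$$
Each of these has size $n^2/4+O(nw)$.

**Lemma 5.3.** *If $u\neq v$ are tagged central sets, then $|D(u)\cap D(v)|\le n$.*

*Proof.* Let $Z,Z'$ be the underlying sets. If both tags are "circuit", every common step has upper set $Z\cup Z'$. If both are "path", every common step has lower set $Z\cup Z'$.

Otherwise, say $Z$ is tagged "circuit". A common step $(Z+y-z,Z+y)$ has $Z'\subseteq Z+y-z$ and $|Z'|=|Z|-1$. If $Z'\not\subseteq Z$, this determines $y$. If $Z'\subseteq Z$, it determines $z$. ∎

**Proposition 5.4.** *There are pairwise disjoint sets $O_v\subseteq D(v)\cap\Omega$, one for each regular exception $v$, such that $|D(v)\setminus O_v|=O(n^{5/3})$.*

*Proof.* Let $Z$ be a regular exception with chosen basis $B$, and put $Q=Q(Z)$. By (4), all but $n^{2/3}+2d$ letters outside $Z$ lie in $Q$. Let $F$ be the common flat of the sets $B+y$ with $y\in Q$. Since $Z\subseteq\kappa(B)$, Lemma 3.3.1 gives $Z\cup Q\subseteq\kappa(F)$. In particular, $F$ is heavy.

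*Circuits.* A circuit $Z$ owns the steps $(Z+y-z,Z+y)$ with $y\in Q$ and $z\in Z$. Here $r(F)=|Z|$, so $Y=Z+y$ is overfull. Also, $B+y$ is a parent of $Y$. By Proposition 4.5, any flat $F'$ with $|Y\cap\kappa(F')|>r(F')$ has $|Y\cap\kappa(F')|=r(F')+1$ and $z\in\kappa(F')$. So $Y-z$ is not overfull, and the step lies in $\Omega$.

*Paths.* Let $Z=P+x$ be a path with end $x$. It owns the steps $(Z+y,Z+y+y')$ with distinct $y,y'\in Q$, except those for which

- (a) $P+y$ is a path, or
- (b) $P+y$ is a light feasible set and $y'\in\kappa(P+y)$.

The set $Z+y$ is feasible, so it is not overfull by the Tightness Lemma. The set $Z+y+y'$ is overfull because $r(F)=|Z|+1$. Thus the owned steps lie in $\Omega$.

To count the exclusions, fix a parent $P'$ of $P$. If (a) holds, then $y$ is the end of $P+y$, so $y\in N(P')$ by Lemma 3.3.2. As $Z$ is not tainted, there are at most $d$ such $y$. For each $y$, at most $d$ letters $y'$ satisfy (b). So, for both tags, all but $O(n^{5/3})$ steps of $D(v)$ are owned.

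*Disjointness.* Two circuits cannot own the same step, because its upper set contains only one circuit by Proposition 4.5.

Now let the path $Z=P+x$ own $(X,X+y')$, where $X=Z+y$. If $A\ne Z$ is a parent of $X$, then $A\cap Z$ is feasible and is therefore the unique parent $P$ of $Z$. Hence
$$\text{every parent of }X\text{ equals }Z\text{ or }P+y.\tag{6}$$
A second path owning this step would be a parent of $X$. It would equal $P+y$, which (a) excludes.

Finally, suppose a circuit $Z'$ owns this step, and let $F'$ be the flat of its bases. Then $y'\in Z'$, and $A=Z'-y'$ is a subset of $X\cap\kappa(F')$ of size $|X|-1=r(F')$. By the Tightness Lemma, $A\in F'$. Thus $A$ is a light parent of $X$, and $y'\in\kappa(A)$. Since $y'\in\Gamma(Z)$, we have $A\ne Z$. By (6), $A=P+y$, which (b) excludes. ∎

*Proof of Main Result 1.* Record the sketch and the exceptions that are not regular. By Lemmas 4.2 and 5.2 and by (1), this costs $\tilde O(2^n/n^{5/3})=o(W/n)$ bits.

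Fix the sketch, and hence $\Omega$. Put $E_v=D(v)\cap\Omega$ and $m=n^2/4-n^{7/4}$. Let $V$ consist of the tagged central sets with $|E_v|\ge m$, and put $\eta=n^{-1/4}$. By Proposition 5.4, the regular exceptions lie in $V$ and form a near-packing with loss $\eta m$. By Lemma 5.3, the Packing Lemma applies with
$$L=\lceil n/2\rceil W/m=(2+o(1))\,W/n .$$
So there are at most $2^{(2+o(1))W/n}$ possibilities for the regular exceptions. Proposition 5.1 now gives the upper bound on $p_n$.

By Theorem 3.4, this bound also covers aligned and integral representations. Every matroid is represented by its rank function, so $\log m_n\ge W/n$ [Knu74, GS80] gives the lower bound for all three classes. ∎

## 6 Counting Without Optimism

Call a central set *open* if it has a parent and all its parents are light. In any greedoid, we again decide feasibility in order of size, and only the open sets need information beyond the sketch. Indeed, a nonempty set with no parent is infeasible. A parent $A$ of $Z$ belongs to a heavy flat $F$ exactly when $A\subseteq\sigma(F)$ and $|A|=r(F)$, which the sketch reveals. In that case $Z$ is feasible exactly when $Z\not\subseteq\sigma(F)$.

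### 6.1 Local Poset Greedoids

In this subsection the greedoid has the local poset property. An open set with one end is feasible exactly when it is a path. An open set with more ends is feasible exactly when it contains no circuit. So the greedoid is determined by its sketch, its open circuits with at least two ends, and its open paths. We first show that there are few such circuits.

**Lemma 6.1.** *If $X$ is infeasible, at most $d+1$ letters $a$ make $X+a$ a light feasible set.*

*Proof.* If $X+a$ and $X+b$ are distinct feasible sets, their union is infeasible by the local poset property. Thus $b\in\kappa(X+a)\setminus(X+a)$. When $X+a$ is light, there are at most $d$ such $b$. ∎

**Lemma 6.2.** *There are $\tilde O(2^n/n)$ open circuits with at least two ends.*

*Proof.* By (4), a light feasible set is a parent of at most $2d$ infeasible sets. So there are $O(d2^n/n)$ open circuits $Z$ with at least $|Z|/2$ ends.

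For each remaining $Z$, fix two ends $e_1,e_2$. If $a\in Z$ is not an end, then $Z-a$ is infeasible, and by minimality it is not a partial alphabet. Hence $Z-a-e_1$ or $Z-a-e_2$ is infeasible. It follows that some parent $A=Z-e_i$ contains at least $|Z|/4$ letters that are not ends of $A$. By Lemma 6.1 there are $O(d2^n/n)$ such light feasible sets $A$, and each accounts for at most $2d$ sets $Z$. ∎

The constant $1/2$ comes from the next lemma. Call a set *singly locked* if it equals $A+x$ with $A$ feasible and $x\in N(A)$.

**Lemma 6.3.** *For some integer $j$ with $n/2-2w\le j<n/2-w$, at most a fraction $1/2+o(1)$ of the $j$-sets are singly locked.*

*Proof.* Form $X$ by taking each letter independently with probability $p=1/2-3w/(2n)$. Every singly locked set lies in one of the disjoint families in (5). Condition on $X$ lying in the family of $A$, and put $\ell=|N(A)|$. Then $X$ is singly locked with probability $\ell p(1-p)^{\ell-1}$. As $1/3\le p\le 1/2$, this is at most $1/2$ for $\ell\le 2$ and is non-increasing for $\ell\ge2$.

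So $X$ is singly locked with probability at most $1/2$. Its size lies in the stated range with probability $1-o(1)$, and $X$ is uniform once its size is given. Averaging over the sizes gives $j$. ∎

Fix such a $j$, and let $G$ be an open path with end $x$. A chain *reaches* $G$ if it passes through $G$ and $x\in X_j$. By (3), no chain reaches two open paths. A chain reaching $G$ is *faulty* if $X_j-x$ is infeasible. If it is not faulty, then $X_j$ is singly locked by Lemma 3.3.2.

**Lemma 6.4.** *A random chain is faulty with probability $\tilde O(n^{-1/2})$.*

*Proof.* By Lemma 4.2, the probability that some $X_i$ with $j\le i\le n/2+w$ is tainted is at most $n^22^{-d+O(\log^2n)}=n^{-\omega(1)}$. Consider a faulty chain with no such member, and let it reach $G=P+x$, where $x$ is the end.

Since $P$ is feasible and $X_j-x$ is not, there is an $i$ with $j<i\le|G|$ such that $A=X_i-x$ is feasible and $X_{i-1}-x$ is not. Lemma 3.3.1 gives $\kappa(A)\setminus A\subseteq\kappa(P)\setminus P$. As $P$ is light and $X_i$ is not tainted, $A$ is light. Also, for any parent $A'$ of $A$, we have $x\in N(A')$ by Lemma 3.3.2, and $|N(A')|\le d$ since $X_i$ is not tainted.

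We count the possibilities for the step $(X_{i-1},X_i)$. There are at most $\binom n{i-2}$ choices for $X_{i-1}-x$. There are then at most $d+1$ choices for $A$, by Lemma 6.1, and at most $d$ choices for $x$. Each step is used with probability $1/(i\binom ni)$. Summing over the $O(w)$ values of $i$ gives $O(wd^2/n)$. ∎

*Proof of Main Result 2.* Record the sketch, the circuits of Lemma 6.2, the number $j$, and the singly locked $j$-sets. The last are not central, so the total cost is $o(W)$ bits. This data determines the set $\mathcal C$ of chains with $X_j$ singly locked, and $|\mathcal C|\le(1/2+o(1))\,n!$.

For an open path $G$, let $f(G)$ be the fraction of the chains through $G$ that reach $G$ and are faulty. No chain reaches two open paths, so Lemma 6.4 gives
$$\sum_Gf(G)\le W\sum_G f(G)\Big/\binom n{|G|}=\tilde O(Wn^{-1/2}).$$
Record the $\tilde O(Wn^{-1/4})$ open paths with $f(G)>n^{-1/4}$, at a further cost of $o(W)$ bits.

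Assign to each remaining open path $G$ the non-faulty chains reaching it. These lie in $\mathcal C$, and they comprise all but a fraction $n^{-1/4}+O(w/n)$ of the chains through $G$. By Corollary 4.8 with $c=1/5$, the remaining open paths can be chosen in at most $2^{(1/2+o(1))W}$ ways.

This bounds the number of local poset greedoids. By Theorem 3.4, they include all greedoids with a representation. Proposition A.1 gives the matching lower bound. ∎

### 6.2 General Greedoids

Now the greedoid is arbitrary. An open set is *thin* if it has fewer than $n^{1/3}$ ends, *thick* if it has more than $n^{2/3}$, and *medium* otherwise. Thin feasible sets nearly form an antichain, and thick infeasible sets are rare. The next lemma handles the medium sets.

**Lemma 6.5.** *Let $\mathcal A$ be the family of parents of feasible medium sets. Then $|\mathcal A|=\tilde O(2^n/n^{1/3})$.*

*Proof.* For each $A\in\mathcal A$, fix $x_A\in\Gamma(A)$ with $A+x_A$ medium. Put $h=\lfloor n^{1/3}/6\rfloor$, and consider the members of $\mathcal A$ whose sizes lie in a window $[k,k+h)$. A chain *catches* such an $A$ if it passes through $A$ and $A\setminus X_k$ contains no end of $A+x_A$. Given the first condition, the second fails with probability at most $hn^{2/3}/|A|\le1/2$. So a random chain catches $A$ with probability at least $1/(2W)$.

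Suppose one chain catches both $A'$ and $A$, where $A'\subsetneq A$. Then $A\setminus A'$ contains no end of $A+x_A$, so $A'+x_A$ is infeasible by (3). Thus $x_A\in\sigma(A')\setminus A'$, and in particular $x_A\ne x_{A'}$. So the letters attached to the caught sets are distinct, and all but one lie in $\sigma(A_0)\setminus A_0$, where $A_0$ is the smallest caught set. As $A_0$ is light, (4) shows that a chain catches at most $2d+1$ sets.

Hence each window contains at most $2(2d+1)W$ members of $\mathcal A$. All of $\mathcal A$ is covered by $O(w/h)$ windows. ∎

*Proof of Main Result 3.* Record the sketch. When the feasibility of an open set is to be decided, its parents are already known. So we may treat the three types separately.

*Thick sets.* By (4), at most $2d\,2^n/n^{2/3}$ thick sets are infeasible. We list them.

*Medium sets.* Start with an empty list $\mathcal G$, and always let $\mathcal A'\subseteq\mathcal A$ be the family of parents of its members. While some feasible medium set has at least $n^{1/3}/2$ parents outside $\mathcal A'$, add it to $\mathcal G$. At termination $|\mathcal G|\le2|\mathcal A|/n^{1/3}$, and every feasible medium set has at least $n^{1/3}/2$ parents in $\mathcal A'$.

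Let $\mathcal B$ consist of the infeasible sets with at least $n^{1/3}/2$ parents in $\mathcal A'$. By (4), $|\mathcal B|\le4d|\mathcal A|/n^{1/3}$. We record $\mathcal G$ and $\mathcal B$. A medium set is feasible exactly when it has at least $n^{1/3}/2$ parents in $\mathcal A'$ and does not lie in $\mathcal B$. This test is available when needed, because the $k$-sets in $\mathcal A'$ are determined by $\mathcal G$ and the feasible $k$-sets.

By Lemma 6.5 and (1), everything recorded so far costs $\tilde O(2^n/n^{2/3})=o(W)$ bits.

*Thin sets.* Put $k=\lfloor n/2-w\rfloor$. Assign to each feasible thin set $G$ the chains through $G$ for which $X_k$ contains every end of $G$. By (3), no chain is assigned twice. The fraction of the chains through $G$ that it does not receive is $O(n^{1/3}w/n)=\tilde O(n^{-1/6})$. By Corollary 4.8 with $c=1/7$ and $\theta=1$, the feasible thin sets can be chosen in at most $2^{(1+o(1))W}$ ways.

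This proves the upper bound. Proposition A.2 gives the lower bound. ∎

## Appendix A. Lower Bounds

**Proposition A.1.** *At least $2^{W/2}$ greedoids over $\Sigma$ have a real polymatroid representation.*

*Proof.* Fix $x\in\Sigma$, put $k=\lfloor(n-1)/2\rfloor$, and let $\mathcal H$ be any family of $k$-subsets of $\Sigma-x$. Declare feasible the subsets of $\Sigma-x$ of size at most $k+1$, and the sets $H+x$ with $H\in\mathcal H$.

To check exchange, let $A,B$ be feasible with $|A|<|B|$. Then $x\notin A$ and $|A|\le k$. Any letter of $B\setminus A$ other than $x$ augments $A$. If there is no such letter, then $B=A+x$.

Let $\mathbf 1[\cdot]$ denote an indicator, and define
$$g(X)=\mathbf 1[x\in X]-\sum_{H\in\mathcal H}\mathbf 1[H+x\subseteq X]-2\sum_{|S|=k+2}\mathbf 1[S\subseteq X].$$
The first term is modular, and each function $X\mapsto\mathbf 1[S\subseteq X]$ is supermodular. So $g$ is submodular. It vanishes exactly on the feasible sets. For small $\varepsilon>0$, the function $\rho(X)=|X|+\varepsilon g(X)$ is also monotone, and hence is a representation. There are $2^{\binom{n-1}k}\ge2^{W/2}$ choices of $\mathcal H$. ∎

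An *antimatroid* is a union-closed family containing $\varnothing$ in which every nonempty member has an end. Antimatroids are interval greedoids in which $\Sigma$ has a single basis. They are therefore optimistic and have the strong-exchange property. An exponent of order $W$ is known for them [Ech07], and the following elementary construction supplies the constant we need.

**Proposition A.2.** *There are at least $2^{(1-o(1))W}$ antimatroids over $\Sigma$.*

*Proof.* Write $[i]=\{1,\dots,i\}$, take $\Sigma=[n]$, and fix $t$. For each letter $i>n-t$, put $k_i=\lfloor n/2\rfloor-2(n-i)$. Let $\mathcal U_i$ consist of all subsets of $[i-1]$ of size greater than $k_i$, together with an arbitrary family of $k_i$-subsets of $[i-1]$. Declare $X$ feasible if $X\cap[i-1]\in\mathcal U_i$ for every $i\in X$ with $i>n-t$. Feasibility is preserved by unions and by deleting the largest letter, so this is an antimatroid.

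Let $X$ be a $k_i$-subset of $[i-1]$. For $n-t<j<i$ we have $|X\cap[j-1]|\ge k_i-(i-j)>k_j$. Hence $X+i$ is feasible exactly when $X\in\mathcal U_i$, and different choices give different antimatroids. The logarithm of the number of choices is
$$\sum_{i>n-t}\binom{i-1}{k_i}=(1-2^{-t}+o(1))\,W.$$
As $t$ is arbitrary, the claim follows. ∎

## Appendix B. Almost No Polymatroid Greedoid Is a Matroid

**Proposition B.1.** *At least $(1/2-o(1))\,n\,m_n$ greedoids over $\Sigma$ have an integral representation.*

*Proof.* At least $(1/2-o(1))m_n$ matroids on $\Sigma$ are connected [MNWW11], and these have no loops. For such a matroid $M$ and any $x\in\Sigma$, put $\rho(X)=r_M(X)+\mathbf 1[x\in X]$. Every integral polymatroid rank function represents a greedoid [KL85], so $\rho$ does.

In this greedoid, $x$ is the only letter outside $\Gamma(\varnothing)$. The feasible sets avoiding $x$ are the independent sets of $M$ avoiding $x$. Moreover, $x$ is a continuation of such a set exactly when that set spans $x$ in $M$. So the greedoid determines the pair $(M,x)$. ∎
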